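# A Sharp Sample Threshold for the Reliability of Exact Sparse Ridge Regression in the Proportional Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

OKRidge solves $k$-sparse ridge regression to certified optimality. Li, Wang and Liu argue that it is reliable: at a fixed ridge parameter $\lambda$, its error vanishes when the noise tends to zero and then the dimension $d$ grows. We determine how many samples the exact minimizer needs for this, when the design is Gaussian and $k\approx\rho d$. For a signal with Gaussian nonzero entries, the threshold is

$$n=k+(2\kappa^*(\rho)+o(1))\,\frac{d}{\log(d/\lambda)},$$

where $\kappa^*(\rho)$ is an explicit positive constant. Across this threshold, the relative error jumps from a constant to $(\lambda/d)^{1+o(1)}$. For the worst fixed signal, $\kappa^*(\rho)$ is replaced by the strictly larger binary entropy $H(\rho)$. The same constants govern noisy Gaussian signals whose signal-to-noise ratio diverges no faster than $e^{d^{1/3}}$. There, tuned sparse ridge regression attains $\kappa^*(\rho)$, no estimator does better, and best subset selection needs $H(\rho)$.

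## 1 Introduction

Sparse ridge regression is a standard way to fit a small, interpretable linear model. We consider the model

$$y=X\beta^*+\sigma\xi,\qquad \|\beta^*\|_0\le k,\tag{1}$$

where $X\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries, $n\le d$, and $k=\rho d+O(1)$ for a fixed $\rho\in(0,1)$. The estimator is

$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|^2+\lambda\|\beta\|^2\quad\text{s.t.}\quad\|\beta\|_0\le k.\tag{2}$$

It is the output of OKRidge [2] when the branch-and-bound search is run to zero gap. We measure accuracy by $\mathrm{err}(\beta)=\|\beta-\beta^*\|/\|\beta^*\|$.

Li, Wang and Liu [1] study this model with $\lambda$ fixed. They conclude that the error of OKRidge tends to zero as $\sigma\to0$ and then $d\to\infty$. We ask how small $n$ can be before this conclusion fails.

The analysis in [1] cannot decide this. It replaces (2) by an unconstrained problem whose penalty is the sum of the $k$ largest $\beta_j^2$. That penalty is differentiable at any signal with exactly $k$ nonzero entries. Its Gaussian squared distance $D(\tau)$ is therefore at least $d$, so the hypothesis $\lim D(\tau)/n<1$ of [1, Theorem 5.2] fails when $n\le d$. We work with (2) directly.

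Without noise, $k+1$ samples identify a fixed signal almost surely. The estimator (2) needs more, because it prefers a shorter $k$-sparse vector whenever one fits the data almost exactly. We show that the number of supports carrying such competitors is governed by

$$\kappa^*=\kappa^*(\rho):=\sup_{r>0}\Big\{\mathrm{Ent}\big(B\mid \sqrt r\,Bg+g'\big)-\frac\rho2\log\Big(1+\frac1r\Big)\Big\}.\tag{3}$$

Here $B\sim\mathrm{Bernoulli}(\rho)$ and $g,g'\sim\mathcal N(0,1)$ are independent, and $\mathrm{Ent}$ is Shannon entropy in nats. With $H=H(\rho):=\mathrm{Ent}(B)$, we have $0<\kappa^*<H$.

Call $\beta^*$ a *Gaussian signal* if its support $S$ is a uniformly random $k$-set and its nonzero entries are independent $\mathcal N(0,1)$. Our results are the following sharp thresholds for $\mathrm{err}\to0$. Each holds when the logarithm in its denominator tends to infinity and is at most $d^{1/3}$. In the first two rows, this includes every fixed $\lambda>0$.

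| Noise | Signal | Estimator | Threshold for $n-k$ |
|---|---|---|---|
| $\sigma=0$ | Gaussian | (2) | $2\kappa^*d/\log(d/\lambda)$ |
| $\sigma=0$ | worst fixed signal | (2) | $2Hd/\log(d/\lambda)$ |
| $\sigma>0$ | Gaussian | (2) with $\lambda=\sigma^2$, and also the best possible estimator | $2\kappa^*d/\log(d/\sigma^2)$ |
| $\sigma>0$ | Gaussian | best subset selection ($\lambda=0$) | $2Hd/\log(d/\sigma^2)$ |

The main difficulty is the lower bound in the first row. It cannot come from an information bound, since the data determine $\beta^*$. We must produce, with high probability, a vector that is shorter than $\beta^*$ by a constant factor and whose relative residual vanishes at the right rate.

### 1.1 Outline

Section 2 discusses earlier work, and Section 3 collects the tools we use. Section 4 counts competing supports and shows how many survive additional measurements. Section 5 derives the thresholds, and Section 6 concludes. Appendix A discusses limitations, and Appendices B–G contain the proofs.

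## 2 Related work

### 2.1 Exact Sparse Regression

Bertsimas and Van Parys [3] observe phase transitions for (2) in experiments. Pilanci, Wainwright and El Ghaoui [4] study when a convex relaxation of it is exact. Mazumder, Radchenko and Dedieu [5] show that shrinkage improves subset selection at low signal-to-noise ratio (SNR). Our last two thresholds show an improvement at diverging SNR.

Sharp thresholds for exhaustive search are known for binary signals of sublinear sparsity [6, 7]. For real coefficients and proportional sparsity, the precise predictions we know for $\ell_0$ estimators use the nonrigorous replica method [8].

### 2.2 Information-Theoretic Limits

Wu and Verdú [9] show that $n/d=\rho$ is the first-order threshold for stable recovery. For approximate support recovery, Reeves and Gastpar [10, 11] give upper and lower bounds on the excess $n/d-\rho$. These are of order $1/\log\mathrm{SNR}$, with different constants. Our sufficient conditions involving $H$ use a union bound over supports, as in that line of work.

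The limiting mutual information at fixed SNR is known [12, 13], and we use it to evaluate $\kappa^*$. If $d\to\infty$ before $\mathrm{SNR}\to\infty$, the information-theoretic threshold can be extracted from that formula. The formula does not describe the minimizer of (2), and it does not cover the joint limit. To our knowledge, the sharp thresholds for (2) and for best subset selection are new.

### 2.3 Lower Bound Methods

Our main tool, Lemma 4.2, is related to the estimates for adding one constraint to a perceptron [14]. Those estimates concern one row and a fixed target set. We need many rows, a shrinking target, and the sharp exponent.

The proof combines a second moment bound with concentration, an idea of Frieze [15]. It also extracts nearly equilateral subsets, in the spirit of metric Ramsey theory [16]. Our use of the true support as a sample from its own posterior is the standard planting argument.

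## 3 Preliminary

### 3.1 The Asymptotic Regime

Write $A=X/\sqrt d$ and $m=n-k$. The small parameter $\varepsilon$ is $\lambda/d$ in the noiseless results and $\sigma^2/d$ in the noisy ones. Throughout, we assume

$$L:=\log(1/\varepsilon)\to\infty,\qquad L\le d^{1/3},\qquad \frac{mL}{2d}\to\kappa\in[-\infty,\infty].\tag{4}$$

When $0<\kappa<\infty$, we have $m=o(d)$. Hence, for fixed $C,\theta>0$,

$$\big(C\varepsilon^{\theta/(2\kappa)}d/m\big)^m=e^{-\theta d+o(d)}.\tag{5}$$

"W.h.p." means with probability tending to one. For example, $\|A\|_{\rm op}\le3$ w.h.p.

Our statements about $\hat\beta$ hold for all minimizers simultaneously. For fixed $d$ and $\lambda>0$, every limit point of minimizers as $\sigma\to0$ is a minimizer at $\sigma=0$. The noiseless results therefore cover the order of limits in [1].

### 3.2 The Mutual Information Formula

Let $I(r)$ be the mutual information between $Bg$ and $\sqrt r\,Bg+g'$. It is concave, $2I'(r)\in(0,\rho]$, and

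$$I(r)=H-\mathrm{Ent}(B\mid\sqrt r\,Bg+g')+\tfrac\rho2\log(1+r).\tag{6}$$

Put $I^*(z)=\sup_{r\ge0}\{I(r)-rz/2\}$.

**Theorem 3.1** ([13, Theorem 1], for the linear Gaussian channel)**.** *Let $\beta\in\mathbb R^d$ have independent entries distributed as $Bg$. Let $A_1\in\mathbb R^{n_1\times d}$ have independent $\mathcal N(0,1/d)$ entries, with $n_1/d\to\delta>0$, and let $\xi'$ be standard Gaussian. For fixed $s>0$,*

$$\frac1d\,I\big(\beta;A_1\beta+\sqrt s\,\xi'\mid A_1\big)\to\inf_{0<z\le\rho}\Big\{I^*(z)+\frac\delta2\log\Big(1+\frac zs\Big)\Big\}.$$

### 3.3 Basic Concepts

We use four standard Gaussian estimates.

- **(G1)** For an $N\times q$ standard Gaussian matrix with $N\ge q\ge2$ and $j=N-q+1$, the least singular value satisfies $\mathbb P(s_{\min}\le t)\le(et\sqrt N/j)^j$ [17, Proposition A.3].
- **(G2)** $\mathbb P(\chi^2_m\le x)\le(ex/m)^{m/2}$.
- **(G3)** If $U,V$ are jointly Gaussian standard vectors with cross-covariance $rI$, then $\mathbb P(U\in E,V\in E')\le[\mathbb P(U\in E)\mathbb P(V\in E')]^{1/(1+|r|)}$. This is hypercontractivity [18].
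- **(G4)** A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(f\le t)\,\mathbb P(f\ge t+s)\le e^{-s^2/4}$ for $s>0$.

We also need to relate supports to Euclidean distances. Given $\gamma>0$, call two $k$-sets *neighbours* if $|T\setminus T'|<\tau d$. Here $\tau\in(0,\rho)$ is chosen so small that each $k$-set has at most $e^{\gamma d}$ neighbours.

A vector $x$ supported on $T$ is *regular* if $\|x_U\|>a\|x\|$ for every $U\subseteq T$ with $|U|\ge\tau d$. We choose $a=a(\gamma,\rho)\in(0,1)$ so that a standard Gaussian vector on $T$ is regular w.h.p. This is possible because, w.h.p., fewer than $\tau d/2$ of its entries are below a small constant in magnitude. For regular $x$,

$$\|x-x'\|>a\|x\|\quad\text{whenever $x'$ is supported in a non-neighbour of $T$.}\tag{7}$$

## 4 Competing Supports in OKRidge

### 4.1 Counting the Competitors

Fix $\eta\in(0,\rho)$, and put $\ell=\lfloor\eta d\rfloor$ and $n_1=k-\ell$. For $\kappa>0$, split $A$ into its first $n_1$ rows $A_1$ and its remaining $\ell+m$ rows $A_2$. Let $y_1=A_1\beta^*$.

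For a $k$-set $T$, let $M_T=A_{1,T}A_{1,T}^\top$. Let $\beta_T$ be the shortest solution of $A_1\beta=y_1$ supported in $T$, so that $\|\beta_T\|^2=y_1^\top M_T^{-1}y_1$. The solutions supported in $T$ form the affine space $\beta_T+K_T$, where $\dim K_T=\ell$ and $\beta_T\perp K_T$.

For a Gaussian signal, $\|\beta_S\|^2\sim\chi^2_{n_1}$ and $\|\beta^*-\beta_S\|^2\sim\chi^2_\ell$. The posterior law of $S$ given $(A_1,y_1)$ is

$$\mu(T)\propto(\det M_T)^{-1/2}e^{-\|\beta_T\|^2/2}.$$

**Lemma 4.1.** *For a Gaussian signal, there are constants $c_\eta>0$ and $\kappa_\eta$ such that w.h.p., uniformly over all $k$-sets $T$,*

$$M_T\succeq c_\eta I,\qquad \log\mu(T)=-\kappa_\eta d-\tfrac12\big(\|\beta_T\|^2-n_1\big)+o(d).$$

*Moreover, $\kappa_\eta\to\kappa^*$ as $\eta\to0$, and $0<\kappa^*<H$.*

Appendix B gives the proof.

### 4.2 Surviving Further Measurements

A Gaussian matrix with $p$ rows maps a unit vector into the ball of radius $\zeta\sqrt p$ with probability roughly $\zeta^p$. The next lemma shows that a large separated set nearly attains this fraction, whatever its correlation structure.

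**Lemma 4.2.** *For $a,\nu\in(0,1]$ there are $C,c>0$ with the following property. Let $W$ be an $a$-separated subset of a Euclidean unit ball, and let $G$ be a standard Gaussian matrix with $p$ rows. Let $0<\zeta<1$, and suppose that*

$$Q:=|W|\,(\zeta^{1+\nu}/C)^p\ge1.$$

*Then, with probability at least $1-C\log(e/\zeta)e^{-cp}$, at least $Q$ points $w\in W$ satisfy $\|Gw\|\le\zeta\sqrt p$.*

We next allow each point a small correction in its own subspace. This absorbs almost $\ell$ rows at little cost.

**Lemma 4.3.** *Let $0<\kappa<\infty$, $a\in(0,1]$ and $0<\theta<\kappa'$. Let $\eta>0$ be small enough in terms of $(a,\theta,\kappa')$. Suppose that $W$ is an $a$-separated subset of a unit ball with $|W|\ge e^{\kappa'd}$, and that each $w\in W$ is assigned a subspace $K_w$ of dimension $\ell$. If $G$ is standard Gaussian with $\ell+m$ rows, then w.h.p. there are $w\in W$ and $u\in K_w$ with*

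$$\|u\|\le\eta,\qquad\|G(w+u)\|\le\sqrt d\,\varepsilon^{\theta/(2\kappa)}.$$

*The probability bound is uniform over $W$ and the subspaces.*

These lemmas are proved in Appendices C and D.

## 5 The Error Analysis for OKRidge

### 5.1 Existence of Competitors

**Proposition 5.1.** *Let $0<\kappa<\infty$.*

*(a) Let $\beta^*$ be a Gaussian signal and $0<\theta<\kappa^*$. There is $t=t(\rho,\theta)>0$ such that w.h.p. some $k$-sparse $\beta$ satisfies*

$$\|\beta\|^2\le(1-2t)\|\beta^*\|^2,\qquad\|A(\beta-\beta^*)\|\le4\varepsilon^{\theta/(2\kappa)}\|\beta^*\|.$$

*(b) Let $0<\theta<H$. Let $\Gamma$ be a standard Gaussian matrix with $n$ rows and columns indexed by $0,\dots,d$. Let $v$ be a deterministic unit vector with $v_0\ne0$. There is $C=C(\rho,\theta)$ such that w.h.p. some $k$-sparse $x$ satisfies*

$$x_0=0,\qquad\|x\|\le C,\qquad\|\Gamma(x-v)\|\le C\sqrt d\,\varepsilon^{\theta/(2\kappa)}.$$

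### 5.2 Exclusion of Competitors

**Proposition 5.2.** *Let $0<\kappa<\infty$ and $\gamma>0$.*

*(a) Fix $\beta^*$, a number $\theta>\gamma$, and a family of at most $e^{\gamma d}$ $k$-sets, all independent of $X$. W.h.p., every $\beta$ supported in a member of the family satisfies*

$$\|A(\beta-\beta^*)\|\ge\varepsilon^{\theta/(2\kappa)}\|\beta-\beta^*\|.$$

*(b) Let $\beta^*$ be a Gaussian signal, let $\kappa>\kappa^*$, and fix a sequence $\omega_d\to0$. W.h.p., every $k$-set that supports a vector $\beta$ with*

$$\|\beta\|^2\le k+\omega_dd,\qquad\|A(\beta-\beta^*)\|\le3\sqrt{\varepsilon d}$$

*is a neighbour of $S$.*

The propositions are proved in Appendices E and F.

### 5.3 Error Analysis

The following theorems concern model (1) under assumption (4). Their proofs are in Appendix G.

**Theorem 5.3 (Gaussian signals).** *Let $\sigma=0$ and $\varepsilon=\lambda/d$, and let $\beta^*$ be a Gaussian signal.*

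*(i) If $\kappa>\kappa^*$, then $\mathrm{err}(\hat\beta)=\varepsilon^{1+o_P(1)}$.*

*(ii) If $\kappa<\kappa^*$, then $\mathrm{err}(\hat\beta)\ge c$ w.h.p., where $c>0$ depends only on $\rho$.*

**Theorem 5.4 (Worst fixed signal).** *Let $\sigma=0$ and $\varepsilon=\lambda/d$, and let $\beta^*$ be a deterministic $k$-sparse unit vector.*

*(i) If $\kappa>H$, then $\mathrm{err}(\hat\beta)\le\varepsilon^{1-H/\kappa+o_P(1)}$.*

*(ii) Suppose that $\|\beta^*-e_1\|\le\varepsilon^2$, which allows $\|\beta^*\|_0=k$. If $\kappa>H$, equality holds in (i). If $\kappa<H$, then $\mathrm{err}(\hat\beta)\ge c(\rho,\kappa)>0$ w.h.p.*

**Theorem 5.5 (Noisy data).** *Let $\varepsilon=\sigma^2/d$, and let $\beta^*$ be a Gaussian signal.*

*(i) If $\kappa<\kappa^*$, every estimator has error at least $c(\rho,\kappa)>0$ w.h.p.*

*(ii) If $\kappa>\kappa^*$ and $\lambda=\sigma^2$, then $\mathrm{err}(\hat\beta)\le\varepsilon^{1/2+o_P(1)}$.*

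*(iii) Let $\lambda=0$. If $\kappa>H$, then $\mathrm{err}(\hat\beta)\to0$ in probability. If $\kappa<H$, then $\mathrm{err}(\hat\beta)\ge c(\rho,\kappa)>0$ w.h.p.*

**Remark 5.6.** Take $\lambda$ fixed and $n/d\to\delta$, as in [1]. The exact estimator is reliable for every fixed unit signal when $\delta>\rho$. It is unreliable for Gaussian signals when $\delta<\rho$. The transition occurs at $n-k\asymp d/\log d$. It is a jump for Gaussian signals, because the constant in Theorem 5.3(ii) does not shrink as $\kappa\uparrow\kappa^*$. The noiseless error is positive even above the threshold, so $\|\hat\beta-\beta^*\|^2/\sigma^2$ diverges as $\sigma\to0$ at fixed $\lambda$.

## 6 Conclusion

We have located the sample size at which exact sparse ridge regression becomes reliable under Gaussian design and proportional sparsity. With noiseless data and fixed $\lambda$, the ridge term costs $(2\kappa^*+o(1))d/\log d$ samples beyond $k$ for a Gaussian signal. With small noise in the regime (4), the same term saves samples. It lowers the second-order constant from $H$ to $\kappa^*$, which no estimator can improve.

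# Appendix

## A Limitation and Impact

**Limitation.** The results are asymptotic and require an independent Gaussian design and known $k$. They concern exact minimizers and give no bound on running time. We do not treat the critical values of $\kappa$ or compute the limiting error below the thresholds. We report no experiments.

**Impact.** Near $n=k$, the ridge parameter affects whether recovery succeeds at all. Theorem 5.5 identifies a choice that is optimal to second order for Gaussian signals.

## B Proof of Lemma 4.1

Put $\delta=\rho-\eta$. For $s\ge0$ and an independent standard Gaussian vector $\xi'$, define

$$y_s=y_1+\sqrt s\,\xi',\qquad N_{T,s}=y_s^\top(M_T+sI)^{-1}y_s,\qquad Z_s=\sum_Te^{-N_{T,s}/2}.$$

In Steps 1–3, $s>0$ is fixed.

**Step 1: determinants.** The map $x\mapsto\log(x^2+s)$ is $s^{-1/2}$-Lipschitz. Applying it to singular values shows that $\log\det(M_T+sI)$ is $s^{-1/2}$-Lipschitz in $X$ for the Frobenius norm. There are at most $2^d$ sets $T$, so the largest deviation from the common mean has expectation $O_s(\sqrt d)$. By the Marchenko–Pastur law,

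$$\frac1{2d}\,\mathbb E\log\det(M_T+sI)\to\Lambda(s):=\frac\delta2\int\log(\rho x+s)\,d\mathrm{MP}_{\delta/\rho}(x).$$

The function $\Lambda$ is continuous at $0$, with $\Lambda(0)=\frac\delta2\log(\rho/e)+\frac\eta2\log(\rho/\eta)$.

**Step 2: the mean of $\log Z_s$.** We first check that Theorem 3.1 applies to a support of fixed size. All information quantities here are conditional on $A_1$. Let $\mathcal I_j$ be the mutual information for a Gaussian signal $\beta$ of support size $j$, with observation $Y$.

Add an entry $g$ at a uniform position $i$ outside the support, and let $Y'$ be the new observation. Then

$$\mathcal I_{j+1}=I(i,g;Y')+I(\beta;Y\mid i).$$

The first term lies between $0$ and $\log d+I(g;Y'\mid i,\beta)=\log d+O_s(1)$. The second lies in $[\mathcal I_j-\log d,\mathcal I_j]$. Hence $|\mathcal I_{j+1}-\mathcal I_j|\le\log d+O_s(1)$.

Under the product prior, the support size differs from $k$ by $O(\sqrt d)$ in mean. Conditioning on it changes the information by at most $\log(d+1)$. So $\mathcal I_k/d$ has the limit in Theorem 3.1.

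The conditional density of $y_s$ is

$$\binom dk^{-1}(2\pi)^{-n_1/2}\sum_T\det(M_T+sI)^{-1/2}e^{-N_{T,s}/2},$$

and its conditional differential entropy is $\mathcal I_k+\frac{n_1}2\log(2\pi es)$. With Step 1, this gives

$$\frac1d\,\mathbb E\log Z_s\to H+\Lambda(s)-\frac\delta2-\inf_{0<z\le\rho}\Big\{I^*(z)+\frac\delta2\log(s+z)\Big\}.\tag{8}$$

**Step 3: concentration.** By symmetry, we may fix $S$. Put $v=(M_T+sI)^{-1}y_s$, so that $\|v\|\le\|y_s\|/s$. The gradients of $N_{T,s}$ in the first block of $X$, in $\beta^*_S$, and in $\xi'$ are

$$2v(\beta^*-A_{1,T}^\top v)^\top/\sqrt d,\qquad2A_{1,S}^\top v,\qquad2\sqrt s\,v,$$

where $A_{1,T}^\top v$ is extended by zeros. Therefore

$$\mathbb E\|\nabla\log Z_s\|^2\le\mathbb E\max_T\|\nabla N_{T,s}\|^2=O_s(d).$$

By the Gaussian Poincaré inequality, $d^{-1}\log Z_s$ converges in probability to the right side of (8).

**Step 4: removing $s$.** By (G1) and a union bound, w.h.p. $M_T\succeq c_\eta I$ for all $T$, provided $c_\eta$ is small. W.h.p. we also have $\|y_1\|,\|\xi'\|=O(\sqrt d)$. On these events, uniformly in $T$ and $s\le1$,

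$$|\log\det(M_T+sI)-\log\det M_T|\le sd/c_\eta,\qquad|N_{T,s}-N_{T,0}|=O_\eta(\sqrt s)\,d.$$

Let $d\to\infty$ and then $s\downarrow0$. The limit in $s$ commutes with the infimum in (8) by monotonicity. We obtain $\log\det M_T=2\Lambda(0)d+o_P(d)$ uniformly in $T$. We also obtain $d^{-1}\log Z_0\to\kappa_\eta-\delta/2$ in probability, where

$$\kappa_\eta=H+\Lambda(0)-\inf_{0<z\le\rho}\Big\{I^*(z)+\frac\delta2\log z\Big\}.$$

Since $N_{T,0}=\|\beta_T\|^2$, the formula for $\mu(T)$ follows.

**Step 5: the constant.** As $\delta\uparrow\rho$, the function under the infimum decreases, because $\log z<0$. So this limit also commutes with the infimum. We now use the identities

$$\frac\rho2\log z=\inf_{r>0}\Big\{\frac{rz}2+\frac\rho2\log\frac\rho{er}\Big\},\qquad I(r)=\inf_{0<z\le\rho}\Big\{I^*(z)+\frac{rz}2\Big\}.$$

The second holds because $I$ is concave and $2I'\in(0,\rho]$. Exchanging the two infima gives

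$$\kappa_\eta\to\sup_{r>0}\{H+\tfrac\rho2\log r-I(r)\},$$

which equals $\kappa^*$ by (6).

For large $r$, an observation in $[-1,1]$ gives $B=1$ a posterior probability of order $r^{-1/2}$. The entropy in (3) is then at least $cr^{-1/2}$, while the subtracted term is $O(1/r)$. Hence $\kappa^*>0$.

For $r\le1$, the expression in (3) is at most $H-\frac\rho2\log2$. For $r\ge1$, data processing bounds it by $\mathrm{Ent}(B\mid Bg+g')<H$. Hence $\kappa^*<H$. ∎

## C Proof of Lemma 4.2

Let $c_a=(2\pi)^{-1/2}e^{-100/a^2}$. Choose $b\in(0,1/2)$ with $b^\nu\le c_a/8$. Then choose $\omega\in(0,1/8)$ with

$$8\omega\log\frac1{c_ab}\le\frac{b^2}{32}.\tag{9}$$

Put $P_0=(c_ab)^p$ and $q=\lceil1/P_0\rceil$. Let $J_0$ be the least integer with $(1-\omega^2)^{J_0/2}<a/2$, and let $Q_0=2(2q+3)^{J_0}$. Then $2Q_0\le C_1^p$ for some $C_1=C_1(a,\nu)$.

**Step 1: nearly orthogonal groups.** We claim that any $Q_0$ points of $W$ contain points $w_1,\dots,w_q$ with the following property. For some unit vector $e$, their projections $x_i$ onto $e^\perp$ satisfy

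$$a^2/8\le\|x_i\|^2\le1,\qquad|\langle x_i,x_j\rangle|\le4\omega\|x_i\|\|x_j\|\quad(i\ne j).\tag{10}$$

Start with the unit ball. Suppose the current points lie in a ball of centre $z$ and radius $R$. If some ball of radius $R\sqrt{1-\omega^2}$ contains at least a fraction $1/(2q+3)$ of them, pass to that ball and those points. A ball of radius less than $a/2$ cannot hold two points. So the process stops before $J_0$ steps, with $R\ge a/2$.

For every unit vector $e'$, the cap $\{w:\|w-z\|\le R,\ \langle w-z,e'\rangle>\omega R\}$ lies in a ball of radius $R\sqrt{1-\omega^2}$. When the process stops, each such cap therefore holds less than a fraction $1/(2q+3)$ of the current points.

Let $e=z/\|z\|$, or any unit vector if $z=0$. Choose the $w_i$ greedily outside the following sets:

- the ball of centre $z$ and radius $R\sqrt{1-\omega^2}$;
- the caps in the directions $\pm e$;
- the caps in the directions $\pm(w_j-z)$, for $j<i$.

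Fewer than $2q+3$ sets are excluded, so a choice is always available. The projections satisfy $\|x_i\|^2\ge(1-2\omega^2)R^2\ge R^2/2$ and $|\langle x_i,x_j\rangle|\le(\omega+\omega^2)R^2$. This gives (10).

**Step 2: each group has a survivor.** Give the members of a group arbitrary fixed offsets $r_i\in\mathbb R^p$ with $\|r_i\|\le2\sqrt p$. We claim that

$$\mathbb P\Big(\min_i\|r_i+Gw_i\|>b\sqrt p\Big)\le3e^{-b^2p/32}.\tag{11}$$

Condition on $Ge$. Its norm is at most $2\sqrt p$, except with probability $e^{-p/2}$. Then $r_i+Gw_i=r_i'+Gx_i$ with $\|r_i'\|\le4\sqrt p$, and the vectors $Gx_i$ are independent of $Ge$.

The ball of radius $b\sqrt p/2$ about $-r_i'$ contains a cube of side $b$. On this ball, the density of $Gx_i$ is at least $c_a^p$. So there is an event $E_i$ of probability exactly $P_0$, determined by $Gx_i$, on which $\|r_i'+Gx_i\|\le b\sqrt p/2$.

By (G3) and (10), $\mathbb P(E_i\cap E_j)\le P_0^{2-8\omega}$ for $i\neq j$. The second moment inequality gives

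$$\mathbb P\Big(\bigcup_iE_i\Big)\ge\frac1{(qP_0)^{-1}+P_0^{-8\omega}}\ge\frac12P_0^{8\omega}.$$

The function $\min_i\|r_i'+Gx_i\|$ is 1-Lipschitz in $G$. By (G4), it exceeds $b\sqrt p$ with probability at most $2P_0^{-8\omega}e^{-b^2p/16}$. Now (9) gives (11).

**Step 3: one scale.** Let $W'\subseteq W$ have at least $2Q_0$ points, with fixed offsets $\|r_w\|\le2\sqrt p$. Repeated use of Step 1 gives at least $|W'|/(2q)$ disjoint groups. By (11) and Markov's inequality, at least half of them have a survivor, except with probability $6e^{-b^2p/32}$. In that case, at least

$$|W'|/(4q)\ge|W'|P_0/8\ge|W'|\,b^{(1+\nu)p}$$

points satisfy $\|r_w+Gw\|\le b\sqrt p$.

**Step 4: all scales.** Let $J$ be the least integer with $3b^J\le\zeta$. Using independent standard Gaussian matrices $G_0,\dots,G_J$, represent

$$G=\Sigma_J+b^JG_J,\qquad\Sigma_j=\sqrt{1-b^2}\sum_{i<j}b^iG_i.$$

We construct nested sets $W_j$, determined by $G_0,\dots,G_{j-1}$, such that

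$$|W_j|\ge|W|\,b^{(1+\nu)jp},\qquad\|\Sigma_jw\|\le b^j\sqrt p\quad(w\in W_j).$$

Take $W_0=W$. To obtain $W_{j+1}$, apply Step 3 to $W_j$ and $G_j$ with the offsets $\Sigma_jw/(b^j\sqrt{1-b^2})$.

Since $b^J\ge b\zeta/3$, every size bound with $j\le J$ is at least $Q(Cb^2/9)^p$. For large $C$, this exceeds both $2Q_0$ and $2Q$, so Step 3 always applies.

Finally, $\|G_Jw\|\le2\sqrt p$ for at least half of $W_J$, except with probability $2e^{-p/2}$. These points satisfy $\|Gw\|\le3b^J\sqrt p\le\zeta\sqrt p$. Summing the $J+1$ failure probabilities completes the proof. ∎

## D Proof of Lemma 4.3

Set $\ell_0=\ell$, $p_j=\lfloor\ell_j/10\rfloor$, $\ell_{j+1}=\ell_j-p_j$ and $\zeta_j=\eta^24^{-j-1}$. Stop at the first $J$ with $\ell_J\le d/L^2$. For large $d$ and $j<J$, we have $\ell_j\le0.95^j\ell$ and $p_j\ge d/(20L^2)$. Also $J=O(\log L)$.

We reveal the rows of $G$ in blocks $G_j$ of $p_j$ rows. Before step $j$, each surviving point has a subspace of dimension $\ell_j$. Both the point and its subspace are annihilated by all earlier blocks.

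Step $j$ moves a point by at most $\sqrt{\zeta_j}$, so its total movement is at most $\eta$. If $\eta\le a/4$, the points remain $a/2$-separated in the ball of radius 2. After rescaling, Lemma 4.2 applies to them with constants that depend only on $a$ and $\nu$.

At step $j$, Lemma 4.2 with $\nu=1$ gives a fraction $(\zeta_j^2/C)^{p_j}$ of the points with $\|G_jw\|\le\zeta_j\sqrt{p_j}$. Call a point *bad* if the $p_j$-th singular value of $G_j$ on its subspace is less than $\sqrt{\zeta_jp_j}$. By (G1), a point is bad with probability at most $\zeta_j^{4p_j}$. By Markov's inequality, the bad fraction is less than $\frac12(\zeta_j^2/C)^{p_j}$, except with probability $2(C\zeta_j^2)^{p_j}\le2e^{-p_j}$.

Keep the selected points that are not bad. Each has a correction $u$ in its subspace with $\|u\|\le\sqrt{\zeta_j}$ and $G_j(w+u)=0$. Apply this correction, and intersect the subspace with $\ker G_j$.

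Over all steps, the logarithm of the number of points decreases by at most

$$\sum_jp_j\log(2C/\zeta_j^2)=O_a\big(\eta\log(1/\eta)\big)\,d.$$

For small $\eta$, the size condition of Lemma 4.2 therefore holds at every step, and at least $e^{(\kappa'+\theta)d/2}$ points remain.

There are $p=\ell_J+m=(2\kappa+o(1))d/L$ unused rows. Choose $\nu\in(0,1]$ with $(1+\nu)\theta<(\kappa'+\theta)/2$, and apply Lemma 4.2 with $\zeta=\varepsilon^{\theta/(2\kappa)}$. Its size condition holds because

$$(C/\zeta^{1+\nu})^p=e^{(1+\nu)\theta d+o(d)}.$$

This gives the required point. The total failure probability is $O(L^2)e^{-cd/L^2}$, which tends to zero by (4). ∎

## E Proof of Proposition 5.1

**(a)** Fix $\kappa'\in(\theta,\kappa^*)$. Define neighbours and the constant $a$ with $\gamma=(\kappa^*-\kappa')/2$. We choose $\eta$ small after these constants.

Call $T$ *good* if the following two conditions hold:

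- $\big|\|\beta_T\|^2-n_1\big|\le\eta d/4$;
- $\beta_T$ is within $\sqrt{2\eta d}$ of a regular vector on $T$ of norm at least $\sqrt k/2$.

Goodness depends only on $(T,A_1,y_1)$. The true support is good w.h.p., so the expected $\mu$-mass of the good sets tends to one. By Lemma 4.1, there are w.h.p. at least $e^{(\kappa_\eta-\eta)d}$ good sets.

For small $\eta$, greedy selection leaves at least $e^{\kappa'd}$ good sets, no two of them neighbours. By (7), the corresponding vectors satisfy

$$\|\beta_T-\beta_{T'}\|\ge a\sqrt k/2-\sqrt{2\eta d}\ge a\sqrt k/4.$$

So the points $w_T=(\beta_T-\beta^*)/(3\sqrt k)$ are $a/12$-separated, and w.h.p. they lie in the unit ball.

Condition on $(A_1,\beta^*)$, and apply Lemma 4.3 with $G=\sqrt dA_2$ and the subspaces $K_T$. For the resulting $T$ and $u$, put $\beta=\beta_T+3\sqrt k\,u$. Then $A_1(\beta-\beta^*)=0$ and

$$\|A_2(\beta-\beta^*)\|\le3\sqrt k\,\varepsilon^{\theta/(2\kappa)}.$$

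Since $u\perp\beta_T$, for small $\eta$ we have

$$\|\beta\|^2\le n_1+\eta d/4+9\eta^2k\le k-\eta d/2.$$

As $\|\beta^*\|^2=k+o_P(d)$, the claim holds with $t=\eta/5$.

**(b)** Fix $\kappa'\in(\theta,H)$ and take $\gamma=(H-\kappa')/2$. Let $\Gamma_1$ be the first $n_1$ rows of $\Gamma$. For a $k$-set $T\subseteq\{1,\dots,d\}$, define

$$z_T=\Gamma_{1,T}^{+}\,\Gamma_1v_{T^c},$$

where $+$ denotes the pseudoinverse. The vector $v_{T^c}$ is nonzero, and $\Gamma_1v_{T^c}$ is independent of $\Gamma_{1,T}$. So $z_T$ has a uniform direction in $\mathbb R^T$. Also, $\|z_T\|^2/\|v_{T^c}\|^2$ is distributed as a ratio $\chi^2_{n_1}/\chi^2_{\ell+1}$, which tends to $(\rho-\eta)/\eta$.

By Markov's inequality, w.h.p. at least half of all $T$ have $z_T$ regular and this ratio within a factor 2 of its limit. Among them, choose at least $e^{\kappa'd}$ sets, no two of them neighbours, and put

$$w_T=\frac{z_T-v_{T^c}}{2\|z_T\|}.$$

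Then $\Gamma_1w_T=0$, and $w_T$ is within $O(\sqrt\eta)$ of $z_T/(2\|z_T\|)$. For small $\eta$, these points lie in the unit ball and are $a/4$-separated by (7).

Apply Lemma 4.3 to the remaining rows of $\Gamma$, with the subspaces $\ker\Gamma_{1,T}$. The vector $x=v_T+z_T+2\|z_T\|u$ is supported in $T$, and $x-v=2\|z_T\|(w_T+u)$. Since $\|z_T\|=O(\eta^{-1/2})$, the claim follows. ∎

## F Proof of Proposition 5.2

**(a)** For $\beta$ supported in $T$, the vector $\beta-\beta^*$ lies in a fixed subspace of dimension $k+1$. By (G1) and (5), the least singular value of $A$ on this subspace is below $\varepsilon^{\theta/(2\kappa)}$ with probability at most $e^{-\theta d+o(d)}$. A union bound finishes the proof.

**(b)** Choose $\eta$ with $\kappa_\eta+\eta<\kappa$, and let $\mathcal F=\{T:\|\beta_T\|^2\le k+\eta d\}$. Since $\sum_T\mu(T)=1$, Lemma 4.1 gives $|\mathcal F|\le e^{(\kappa_\eta+\eta)d+o(d)}$ w.h.p.

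Suppose that $T$ supports a vector $\beta$ as in the statement. Put $v=A_{1,T}^+A_1(\beta-\beta^*)$. Then $\|v\|\le3\sqrt{\varepsilon d/c_\eta}=o(\sqrt d)$, and $\beta-v\in\beta_T+K_T$. It follows that $T\in\mathcal F$. Using $\|A_2\|_{\rm op}\le3$, we also get

$$\mathrm{dist}\big(A_2(\beta_T-\beta^*),\,A_2K_T\big)\le C_\eta\sqrt{\varepsilon d}.\tag{12}$$

Now condition on $(A_1,\beta^*)$. W.h.p., $\beta^*$ is regular and $\|\beta^*\|\ge\sqrt k/2$. For fixed $T$, the square of the left side of (12) is distributed as

$$d^{-1}\,\mathrm{dist}(\beta_T-\beta^*,K_T)^2\,\chi^2_m.$$

If $T$ is not a neighbour of $S$, then (7) bounds the coefficient of $\chi^2_m$ below by a positive constant. By (G2), the event (12) then has probability at most $e^{-\kappa d+o(d)}$. A union bound over $\mathcal F$ excludes all non-neighbours. ∎

## G Proofs of Theorems 5.3–5.5

Let $w=\hat\beta-\beta^*$, and let $\hat T$ be a $k$-set containing the support of $\hat\beta$. When $\sigma=0$, the estimator minimizes

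$$F(\beta)=\|A(\beta-\beta^*)\|^2+\varepsilon\|\beta\|^2.$$

Comparison with $\beta^*$ gives

$$\|\hat\beta\|\le\|\beta^*\|,\qquad\|Aw\|^2\le\varepsilon\|\beta^*\|^2,\qquad\|Aw\|^2\le2\varepsilon\|\beta^*\|\|w\|.\tag{13}$$

In the other direction, $\varepsilon\|\hat\beta\|^2\le F(\beta)$ for every $k$-sparse $\beta$. Therefore

$$F(\beta)\le\varepsilon(1-t)\|\beta^*\|^2\quad\Longrightarrow\quad\mathrm{err}(\hat\beta)\ge t/2.\tag{14}$$

The inequalities (13) remain true when rows of $A$ are deleted. So does the hypothesis of (14). We may therefore decrease $\kappa$ when applying (13), and increase $\kappa$ when constructing a vector for (14).

Taking $\beta=(1-t)\beta^*$ and $t=\varepsilon/10$ in (14) shows that $\mathrm{err}(\hat\beta)\ge\varepsilon/20$ whenever $\|A\|_{\rm op}\le3$.

### G.1 Proof of Theorem 5.3

**(i)** We may assume $\kappa<\infty$. Fix $\theta>\gamma>0$. By (13) and Proposition 5.2(b), $\hat T$ is w.h.p. a neighbour of $S$. Apply Proposition 5.2(a) to the neighbours of $S$. With the last inequality of (13), it gives

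$$\mathrm{err}(\hat\beta)\le2\varepsilon^{1-\theta/\kappa}.\tag{15}$$

Since $\theta$ is arbitrary and $\mathrm{err}(\hat\beta)\ge\varepsilon/20$, the claim follows.

**(ii)** First let $\kappa\le\kappa^*/2$. Increase $\kappa$ to $\kappa^*/2$, and apply Proposition 5.1(a) with $\theta=3\kappa^*/4$. The resulting vector has squared residual $o(\varepsilon)\|\beta^*\|^2$. Thus (14) holds with a constant $t$ that depends only on $\rho$.

Now let $\kappa^*/2<\kappa<\kappa^*$. The same argument with $\theta\in(\kappa,\kappa^*)$ bounds the error below by a positive constant, which may depend on $\kappa$.

To remove this dependence, define neighbours with $\gamma=\kappa^*/8$. If $\hat T$ were a neighbour of $S$, then Proposition 5.2(a) with $\theta=\kappa^*/4$ would give $\mathrm{err}(\hat\beta)\le2\sqrt\varepsilon$, as in (15). So w.h.p. it is not a neighbour. Then (7) gives $\mathrm{err}(\hat\beta)>a(\kappa^*/8,\rho)$. ∎

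### G.2 Proof of Theorem 5.4

**(i)** Apply Proposition 5.2(a) to all $k$-sets. For finite $\kappa$, this gives (15) for every $\theta>H$. For $\kappa=\infty$, decrease $\kappa$ to an arbitrarily large finite value.

**(ii)** The case $\kappa=\infty$ follows from $\mathrm{err}(\hat\beta)\ge\varepsilon/20$. If $\kappa\le0$, increase it to $H/2$. We may thus assume $0<\kappa<\infty$.

Fix $\theta\in(0,H)$. Apply Proposition 5.1(b) with $(d-1,k-1)$ in place of $(d,k)$, with $\Gamma=X$ and $v=e_1$. It gives a $(k-1)$-sparse $x\perp e_1$ with $\|x\|\le C$ and $\|A(x-e_1)\|\le C\varepsilon^{\theta/(2\kappa)}$. For $\beta=(1-t)e_1+tx$,

$$F(\beta)\le2C^2t^2\varepsilon^{\theta/\kappa}+18\varepsilon^4+\varepsilon\big(1-2t+(1+C^2)t^2\big).$$

Take $t=c\min\{1,\varepsilon^{1-\theta/\kappa}\}$ with a small constant $c$. Then $F(\beta)\le\varepsilon(1-t)$ for large $d$, so (14) applies. If $\kappa<H$, choose $\theta>\kappa$, which makes $t$ constant. If $\kappa>H$, let $\theta\uparrow H$. ∎

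### G.3 Proof of Theorem 5.5

**(i)** Extra observations can only help an estimator, so we may assume $0<\kappa<\kappa^*$. For the same reason, we give it the noiseless vector $y_1$, together with $y_2=A_2\beta^*+\sqrt\varepsilon\,\xi_2$. Put $n_2=\ell+m$. The posterior probability of the true support is now

$$\mu'(S)=\mu(S)\,\frac{p(y_2\mid A,y_1,S)}{p(y_2\mid A,y_1)}.$$

The numerator is a Gaussian density with covariance $VV^\top+\varepsilon I$, where $V$ is the matrix of $A_2$ on an orthonormal basis of $K_S$. It is at most $\varepsilon^{-m/2}\det(V^\top V)^{-1/2}$. The determinant is a product of independent variables $\chi^2_{m+j}/d$, for $1\le j\le\ell$. Its inverse therefore has mean at most $d^\ell/\ell!$, and Markov's inequality gives $\det(V^\top V)\ge(\eta/4)^\ell$ w.h.p.

For the denominator, w.h.p. $y_2$ lies in the ball of radius $2\sqrt{n_2}$, whose volume is at most $9^{n_2}$. The probability that $y_2$ lies in this ball at a point of conditional density below $10^{-n_2}$ is at most $0.9^{n_2}$.

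Combining these bounds with Lemma 4.1 gives, w.h.p.,

$$d^{-1}\log\mu'(S)\le\kappa-\kappa_\eta+O(\eta\log(1/\eta))+o(1).$$

Take $\gamma=(\kappa^*-\kappa)/3$ and $\eta$ small. Then $\mu'(S)\le e^{-2\gamma d}$ w.h.p.

Let $\tilde\beta$ be any estimator, and let $\tilde T$ index its $k$ largest entries in magnitude. Summing the posterior over the neighbours of $\tilde T$ gives

$$\mathbb P\big(S\text{ is a neighbour of }\tilde T,\ \mu'(S)\le e^{-2\gamma d}\big)\le e^{-\gamma d}.$$

So w.h.p. $\tilde T$ is not a neighbour of $S$. Truncating $\tilde\beta$ to $\tilde T$ at most doubles its error. Hence (7) gives $\mathrm{err}(\tilde\beta)>a/2$.

**(ii)** The least value of the objective (2) on the support $S$ is $\lambda y^\top(X_SX_S^\top+\lambda I)^{-1}y$. For $\lambda=\sigma^2$, this is distributed as $\lambda\chi^2_n$. Thus, w.h.p.,

$$\|\hat\beta\|^2\le n+o(d),\qquad\|Aw\|\le3\sqrt{\varepsilon d}.$$

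If $\kappa<\infty$, then $n=k+o(d)$. The two parts of Proposition 5.2 give $\mathrm{err}(\hat\beta)=O(\varepsilon^{1/2-\theta/(2\kappa)})$ for every $\theta>0$.

If $\kappa=\infty$, delete rows in the bound on $\|Aw\|$ to reach an arbitrarily large finite $\kappa$. Then apply Proposition 5.2(a) to all $k$-sets with $\theta=2H$.

**(iii)** Comparison with $\beta^*$ gives $\|Aw\|\le3\sqrt{\varepsilon d}$ w.h.p. If $\kappa>H$, delete rows if necessary to make $\kappa$ finite. Proposition 5.2(a), applied to all $k$-sets with $H<\theta<\kappa$, shows that the error tends to zero.

The case $\kappa\le0$ follows from (i). Let $0<\kappa<\theta<H$. Conditionally on $\beta^*$, apply Proposition 5.1(b) with $\Gamma=[\xi,X]$ and $v$ proportional to $(\sigma,\beta^*)$. It shows that w.h.p.

$$\|y-X\hat\beta\|^2\le Cd^2\varepsilon^{\theta/\kappa}.$$

For a fixed $T$, the least squared residual on $T$ is distributed as $(\sigma^2+\|\beta^*_{T^c}\|^2)\chi^2_m$, and $\sigma^2=\varepsilon d$. By (G2), it meets the bound above with probability at most $e^{-(\theta-\kappa)d+o(d)}$.

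Define neighbours with $\gamma=(\theta-\kappa)/2$. A union bound shows that w.h.p. $\hat T$ is not a neighbour of $S$. Then (7) gives $\mathrm{err}(\hat\beta)>a$. ∎
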